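# A Completeness Theorem for the Compositional Atlas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional atlas of Wang, Mauá, Van den Broeck and Choi gives circuit algorithms for queries built from aggregations, products and elementwise mappings. It leaves open whether other queries or other algorithms can go further. We prove a converse. A query here is any real function of the input distributions that ignores the names of values, and it need not have a formula. We assume that it is *stable*: an irrelevant random tag does not affect it, even if mass is removed under a vanishing fraction of the tags.

Under the randomized strong exponential time hypothesis, a stable query computable in time $N^\gamma$ on structured circuits of size $N$ is a function of finitely many compositional queries, each taking $O(N^{\lfloor\gamma\rfloor})$ semiring operations. This holds for every nested family of marginal determinisms. Without structured decomposability, every tractable stable query is a function of nested algebraic model counts, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For operators that return circuits we prove an unconditional counterpart. As an application, the known quadratic bounds for backdoor and frontdoor adjustment have the optimal exponent.

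## 1 Introduction

A circuit can represent an exponentially large table and still answer some questions about it efficiently. The knowledge compilation map [1] and its successors [2] record which questions these are, one query at a time. The compositional approach [3, 4] replaces the list by a calculus. In its most general form, due to Wang et al. [5], there are three operators over arbitrary semirings: aggregation, product and elementwise mapping. Rules for propagating circuit properties then yield an algorithm and a complexity bound.

These rules are sufficient conditions, and [5] notes that they may not be necessary. There are two ways in which the calculus could fall short. A tractable query might not be compositional at all, or a compositional query might have a faster algorithm that works in some other way.

For example, a divergence between two distributions may be defined by an optimization problem or a limit. Hardness results for powers and logarithms do not show that it is hard, because an algorithm need not compute either. Likewise, [5] reduces frontdoor adjustment from cubic to quadratic time by finding a cheaper product, and a further improvement was not ruled out. To settle such questions in general, one must start from an arbitrary algorithm and recover a compositional query.

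Our contributions are as follows. We define stable queries by a condition on their values (Section 3.1). We then single out *layered* compositional queries, whose cost is governed by an integer width (Section 3.2). Our main theorem says that every tractable stable query is a function of finitely many layered queries, of width at most the exponent of its running time (Section 3.3). For operators we obtain an unconditional version: on structured circuits without determinism, a local operator preserves polynomial size exactly when it is a linear combination of aggregated products (Section 3.4). Finally, we apply the results to algebraic model counting and causal inference (Section 4).

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$. Input circuits take values in $S=\mathbb Q_{\ge0}^d$, with coordinatewise operations. The case $d=1$ gives probabilistic circuits, and $d=2$ gives the pair semirings used in [5].

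**Circuits.** A circuit has univariate input nodes given as tables, sum nodes with edge weights, and binary product nodes. Variables have finite domains. All circuits are smooth (the children of a sum have equal scopes) and decomposable (the children of a product have disjoint scopes). Size counts edges and table entries.

A *vtree* is a binary tree whose leaves are the variables. A circuit is *structured* by it if every product splits its scope as some vtree node does. The *$X$-support* of a node is the projection onto $X$ of the assignments on which it is nonzero. A circuit is *$X$-deterministic* if the children of each sum node whose scope meets $X$ have pairwise disjoint $X$-supports.

**Definition 1 (Circuit Classes).** Fix $d$, a number $r$ of inputs, and a nonempty finite set of *blocks*, each with a *level* in $[L+1]$. Levels $1,\dots,L$ are nonempty, and level $L+1$ may be empty. An *instance* consists of $r$ circuits over the same variables and a partition of the variables into the blocks. Let $X_j$ be the variables of level $j$.

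- The instance is in $\mathsf{Dec}$ if each circuit is $(X_1\cup\dots\cup X_j)$-deterministic for every $j\le L$.
- It is in $\mathsf{Str}$ if, in addition, one vtree structures all the circuits.

Thus $L=0$ imposes no determinism. Taking $L=1$ with level 2 empty gives ordinary determinism. Taking $L=1$ with blocks $X,Y$ at levels $1,2$ gives $X$-determinism.

**Tables and queries.** A *table* consists of a nonempty finite domain for each block and a function
$$A:[r]\times D_1\times\dots\times D_{L+1}\to S,$$
where $D_j$ is the product of the domains at level $j$. An instance represents a table whose domains are the assignments to its blocks. A *$j$-prefix* is an element of $[r]\times D_1\times\dots\times D_j$. Fixing it leaves a function of the later levels, called a *slice*.

A *relabelling* applies a separate bijection to each block's domain. A *query* is a real function of tables that is invariant under relabelling.

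**Complexity.** A query has *exponent* $\gamma\ge1$ on a class if a bounded-error randomized algorithm computes it to within $2^{-t}$ in time $N^\gamma\,\mathrm{poly}(n,w,t)$. Here $N$ is the total size, $n$ is the number of variables and $w$ is the bit length of the parameters. A query is *tractable* if it has some exponent.

Let $s_q$ be the infimum of all $\delta$ such that $q$-SAT on $v$ variables has a randomized $O(2^{\delta v})$-time algorithm, and let $s_\infty=\lim_q s_q$. We use the randomized forms of the exponential time hypotheses [6]: ETH implies $s_\infty>0$, and SETH states that $s_\infty=1$. We need two facts about formulas promised to have at most one satisfying assignment. The promise does not change $s_\infty$ [7]. A randomized polynomial-time algorithm for 3-SAT under the promise gives $\mathsf{NP}\subseteq\mathsf{BPP}$ [8].

## 3 Compositional Inference: A Converse

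We first describe the queries to which the theorem applies, and then the compositional queries that it produces. Full proofs are in the appendices.

### 3.1 Stable Queries

Let level $j$ be nonempty, and let tables $A,B$ have the same domains at the levels before $j$. Their *$j$-sum* $A+_jB$ keeps those domains and takes disjoint unions at levels $j$ and later. An entry is read from $A$ if all its coordinates at these later levels come from $A$, and likewise for $B$. All other entries are zero.

Write $mA$ for the $j$-sum of $m$ copies of $A$. Up to normalization, $mA$ is obtained by drawing one uniform tag from $[m]$ and appending it to every block of level at least $j$.

**Definition 2 (Stability).** A query $F$ is *stable* if, for every nonempty level $j$, every table $A$, and all tables $R_1,\dots,R_h$ ($h\ge0$) on the same domains with $R_i\le A$ entrywise,
$$\lim_{m\to\infty}F(mA+_jR_1+_j\dots+_jR_h)=F(A).$$

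Applying the case $h=0$ to both $A$ and $mA$ shows that $F(mA)=F(A)$. Stability does not require continuity in the entries.

**Proposition 1 (Sources of Stability).** Each of the following queries becomes stable after division by a fixed product of powers of the domain sizes.

1. Any composition of summations over variables, products and real powers, with $0^\beta=0$.
2. Any composition of summations, maximizations, products and nonnegative powers.
3. Any query with $F(A+_jB)=F(A)+F(B)$ for all nonempty levels $j$.

Such a division does not affect tractability. The first family includes the sums that define Rényi divergences, and MaxEnt inference in probabilistic answer set programs. The second includes MAP, marginal MAP and max-credal inference. The third includes $\sum_x\tau(p_1(x),\dots,p_r(x))$ for *every* function $\tau$ that vanishes at zero. Continuous functions of stable queries are also stable.

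### 3.2 Layered Queries

A query at level $j$ takes a tuple $f=(f_1,\dots,f_s)$ of $S$-valued functions on $D_j\times\dots\times D_{L+1}$. A table is such a tuple for $j=1$.

A *pattern* $\sigma$ of length $k\ge1$ consists of indices $a_1,\dots,a_k\in[s]$ and a partition of $[k]$ for each block of level $j$. For $u\in D_j^k$, write $u\models\sigma$ if $u_i$ and $u_{i'}$ agree on a block whenever its partition puts $i$ and $i'$ together. Put
$$f[u]=\big(f_{a_1}(u_1,\cdot),\dots,f_{a_k}(u_k,\cdot)\big).$$
A pattern therefore specifies renamed copies of the inputs, as in $p(x,y)\,p(x',y)$.

**Definition 3 (Layered Query).** A layered query at level $L+1$ has the form
$$Q(f)=\sum_{u\models\sigma}\ \prod_{i=1}^k f_{a_i}(u_i)_{e_i},$$
where $e_i\in[d]$ selects a coordinate. At a level $j\le L$, it has the form
$$Q(f)=\bigoplus_{u\models\sigma}\ \bigotimes_{l}\tau_l\big(Q_l(f[u])\big)$$
over some commutative semiring. Here the $Q_l$ form a finite nonempty list of layered queries at level $j+1$. Each mapping satisfies $\tau_l(0)=0$ and $\tau_l(a\otimes b)=\tau_l(a)\otimes\tau_l(b)$. The *width* of $Q$ is the greatest length of a pattern in it.

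These queries use only the three operators of [5], with two of the kinds of mapping allowed there. Coordinate projections are semiring homomorphisms. The $\tau_l$ are multiplicative and are applied at deterministic levels. Marginal MAP on an $X$-deterministic circuit has width one, and $\sum_x\sqrt{p(x)q(x)}$ on deterministic circuits has width two. The number of factors $\tau_l$ does not affect the width, which reflects the linear-time support-compatible product of [5].

**Theorem 1 (Tractable Layered Queries).** A layered query of width $c$ can be evaluated on $\mathsf{Str}$ with $O(N^c)$ semiring operations and mappings. For $c=1$, the same holds on $\mathsf{Dec}$.

### 3.3 Completeness for Queries

**Theorem 2 (Completeness).** For every $c\ge1$ there is a finite list $Q_1,\dots,Q_m$ of layered queries of width at most $c$ with the following property. Let $F$ be stable, and suppose that either

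- (a) $F$ has an exponent $\gamma<(c+1)s_\infty$ on $\mathsf{Str}$; or
- (b) $F$ is tractable on $\mathsf{Dec}$, $c=1$, and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

Then there is a function $G$ such that, for every table $A$,
$$F(A)=G\big(\text{domain sizes of }A,\ Q_1(A),\dots,Q_m(A)\big).$$

Under ETH, every stable query that is tractable on $\mathsf{Str}$ therefore has such a representation. Under SETH one can take $c=\lfloor\gamma\rfloor$, which matches Theorem 1.

The theorem identifies the information that an efficient algorithm can extract from the circuits. It does not bound the cost of $G$. For $L=0$ the $Q_i$ are rational numbers computable in polynomial time. For $L\ge1$ they take values in semirings of multisets, and Theorem 1 counts operations in those semirings rather than bit operations.

The proof breaks a table into pieces that a circuit can switch on and off separately.

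**Definition 4 (Atoms and Cubes).** Let $f$ be a tuple at a nonempty level $j$.

- If $j\le L$, its *atoms* are the positions $(a,u)\in[s]\times D_j$. For a set $I$ of atoms, $f_I$ keeps the slices at $I$ and is zero elsewhere.
- If $j=L+1$, choose a rational $\eta>0$ of which all coordinates of all entries are integer multiples. There are $f_a(u)_e/\eta$ atoms at position $(a,u,e)$, each of mass $\eta$. The tuple $f_I$ keeps the mass of the atoms in $I$.

For $I_0\subseteq I$ with $|I_0|=k$, the formal sum $\sum_{J\subseteq I_0}(-1)^{|J|}[f_{I\setminus J}]$ is a *$k$-cube*. Its *top* is $[f_I]$, and its other terms are its *lower corners*.

*Proof sketch of Theorem 2.* Split a satisfiability instance into $c+1$ small decision diagrams, and let each control one atom. The table depends on all the diagrams, but its circuit size is only the sum of their sizes. A satisfying assignment changes the multiplicities of the table's summands by one $(c+1)$-cube. A fast query must therefore be constant in the direction of every such cube.

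Modulo these cubes, inclusion–exclusion expresses a table through its restrictions to at most $c$ atoms. Layered queries count these restrictions, up to an equivalence supplied by induction on the later levels. Stability removes the auxiliary summands used along the way. ∎

Stability cannot be dropped, even if we keep $F(mA)=F(A)$.

**Proposition 2 (An Unstable Query).** Take $L=0$, $d=r=1$ and one block. The query "is every entry an integer?" is tractable on $\mathsf{Str}$. It is not a function of the domain size and layered queries of bounded width.

### 3.4 Completeness for Operators

Fix a nonempty set of output blocks. An *operator* $T$ assigns to each table a real function on the domains of these blocks, and commutes with relabelling. It is *local* if
$$T(A+_1B)=T(A)+_1T(B).$$
Marginals, conditionals, products and elementwise mappings with $\tau(0)=0$ are all local.

We say that $T$ has *size exponent* $\gamma$ if its output on every instance of $\mathsf{Str}$ has a structured circuit of size $N^\gamma\,\mathrm{poly}(n,w)$. This circuit may use any vtree and arbitrary real parameters, and no algorithm for finding it is required.

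A *sum-product expression* is a product of coordinates of input entries, summed over its bound variables. Each argument of an entry is either a bound variable or the output variable of that block.

**Theorem 3 (Unconditional Completeness).** Let $T$ be a local operator and let $c\ge1$.

- (a) If $T$ has a size exponent below $c+1$, then it vanishes on every $(c+1)$-cube at level 1. That is, $\sum_{J\subseteq I_0}(-1)^{|J|}T(A_{I\setminus J})=0$.
- (b) For $L=0$, $T$ has a size exponent below $c+1$ if and only if it is a real linear combination of sum-product expressions with at most $c$ factors. In that case, size $O(N^c)$ suffices.

This theorem needs no stability, continuity or complexity assumption.

## 4 Case Studies

Table 1 lists the consequences of Theorem 2 for common circuit classes.

**Table 1.** What a tractable stable query can depend on, besides the domain sizes.

| Smooth, decomposable inputs | The query is a function of | Assumption |
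|---|---|---|
| No further property | their partition functions | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| Deterministic | the multiset of values of each input | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| $X$-deterministic | the multiset of marginals $p(x)$ of each input | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| Common vtree | finitely many sums of products | ETH |
| Common vtree, nested determinisms | finitely many layered queries | ETH |

### 4.1 Algebraic Model Counting

Second-level algebraic model counting (2AMC) [9] consists of an inner aggregation, a mapping and an outer aggregation. On unstructured circuits, this form and its iterates account for every tractable stable query. For a single function $f$, let $\pi_{L+1}(f)=\sum_uf(u)$. For $j\le L$, let $\pi_j(f)$ be the multiset of the values $\pi_{j+1}(f(u,\cdot))$ for $u\in D_j$.

**Corollary 1 (Completeness of Nested Model Counting).** Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every stable query that is tractable on $\mathsf{Dec}$ is a function of the domain sizes and $\pi_1(p_1),\dots,\pi_1(p_r)$.

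*Proof.* By downward induction on $j$, a width-one query at level $j$ is a function of $\pi_j$ of the argument that it selects. Apply Theorem 2(b). ∎

For an $X$-deterministic probabilistic circuit, the nonzero part of $\pi_1(p)$ is the two-level count $\bigoplus_x\tau(\sum_yp(x,y))$. Here $\tau$ sends each nonzero number to its singleton multiset.

### 4.2 Causal Inference

With the convention $1/0=0$, the backdoor and frontdoor formulae are
$$\sum_zp(z)\,p(y\mid x,z)\qquad\text{and}\qquad\sum_zp(z\mid x)\sum_{x'}p(x')\,p(y\mid x',z).$$
In [5], both are computed in quadratic time on structured circuits. The first requires $(X\cup Z)$-determinism, and the second also requires $X$-determinism.

**Theorem 4 (Optimality of Quadratic Adjustment).** For each formula, under its respective conditions:

1. the output has no size exponent below 2;
2. under SETH, computing one specified output value has no exponent below 2;
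3. if structured decomposability is dropped, computing one value is #P-hard.

## 5 Related Work

Vergari et al. [3] prove hardness for individual operators and information-theoretic queries. They also characterize the continuous functions that can be pushed through the nodes of a circuit. Wang and Kwiatkowska [4] give a calculus for marginal determinism and show that ordinary determinism does not make backdoor adjustment tractable. Recent work extends the catalogue of individual queries and transformations [2, 10]. These results fix either the query or the form of the algorithm, whereas Theorem 2 quantifies over both. Theorem 1 is an application of the algorithms in [3, 5].

Our reduction is related to Rice-type theorems for unrestricted Boolean circuits. Borchert and Stephan [11] show that nontrivial counting properties are hard by shifting a count to a point where the property changes. Gamard et al. [12] prove hardness for logical properties of succinct graphs using one gadget per truth assignment. We use both ideas. Our circuits have many tractable queries, so the task is also to determine which ones survive. Hardness for particular problems on graphs given by decision diagrams appears in [13].

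Homomorphism counts govern the complexity of graph motif parameters [14] and of symmetric algebraic circuits [15]. Those results concern explicit inputs, and we borrow their use of Möbius inversion over partitions. Lemma 3 adapts the split-and-list reduction [16] and the two-order construction of [17]. Theorem 3 uses the rank method [18] at a vtree cut.

## 6 Conclusion

For stable queries on the classes studied here, the compositional atlas extracts all the information that a polynomial-time algorithm can use. Under SETH, it does so with no larger exponent, counted in semiring operations.

The result has limits. All inputs share one nested family of determinisms, and we do not treat $X$-firstness. Our reductions use zero entries, so Theorem 2 does not cover algorithms restricted to strictly positive inputs. Queries that maximize a ratio, such as reverse MAP, need not be stable. Proposition 2 shows that an atlas for unstable queries would need further operators, and it would be interesting to identify them.

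## References

[1] A. Darwiche and P. Marquis. A knowledge compilation map. *JAIR*, 2002.

[2] D. Kahdian, O. Broadrick, G. Van den Broeck and R. Geh. A tractable circuit zoo. arXiv:2612.41599.

[3] A. Vergari, Y. Choi, A. Liu, S. Teso and G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*, 2021.

[4] B. Wang and M. Kwiatkowska. Compositional probabilistic and causal inference using tractable circuit models. *AISTATS*, 2023.

[5] B. Wang, D. D. Mauá, G. Van den Broeck and Y. Choi. A compositional atlas for algebraic circuits. *NeurIPS*, 2024.

[6] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *JCSS*, 2001.

[7] C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of Unique k-SAT: an isolation lemma for k-CNFs. *JCSS*, 2008.

[8] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *TCS*, 1986.

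[9] R. Kiesel, P. Totis and A. Kimmig. Efficient knowledge compilation beyond weighted model counting. *TPLP*, 2022.

[10] K. Nakamura, M. Nishino and N. Yasuda. Variance computation for weighted model counting with knowledge compilation approach. arXiv:2601.03523.

[11] B. Borchert and F. Stephan. Looking for an analogue of Rice's theorem in circuit complexity theory. *Mathematical Logic Quarterly*, 2000.

[12] G. Gamard, P. Guillon, K. Perrot and G. Theyssier. Hardness of monadic second-order formulae over succinct graphs. arXiv:2302.04522.

[13] J. Feigenbaum, S. Kannan, M. Vardi and M. Viswanathan. Complexity of problems on graphs represented as OBDDs. *STACS*, 1998.

[14] R. Curticapean, H. Dell and D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

[15] A. Dawar, B. Pago and T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. arXiv:2502.06740.

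[16] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

[17] S. Fortune, J. Hopcroft and E. M. Schmidt. The complexity of equivalence and containment for free single variable program schemes. *ICALP*, 1978.

[18] N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.

[19] R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.*, 1979.

## A Algorithms and Proofs

### A.1 Evaluating Layered Queries

*Proof of Theorem 1.* For a query $Q$ at level $j$, write $Q(f)=Q^\circ(f_{a_1},\dots,f_{a_k})$, where $Q^\circ$ has one argument for each position of the pattern. At level $L+1$, call every position *used*. At an earlier level, call a position used if it is selected by a used position of some $Q_l$. At least one position is used.

Induction on the levels gives three facts.

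1. $Q^\circ$ ignores its unused arguments, and it vanishes if a used argument is zero.
2. Suppose $g_i=g_i'g_i''$, where all $g_i'$ are over one set of variables and all $g_i''$ are over a disjoint set. Either set may be empty. Then $Q^\circ(g)=Q^\circ(g')\otimes Q^\circ(g'')$. Indeed, the condition $u\models\sigma$ splits variable by variable, and the mappings are multiplicative.
3. $Q^\circ$ is additive in a used argument, over arbitrary summands if $j=L+1$, and over summands with disjoint $X_j$-supports if $j\le L$. In the second case, for each $u$ at most one summand has a nonzero slice, so fact 1 applies.

Work from level $L+1$ down to level 1. For each subquery at level $j$, tabulate $Q^\circ$ on all tuples of nodes, one per used position, whose common scope avoids the earlier levels. Process children before parents.

- If $j\le L$ and the scope also avoids $X_j$, combine the values tabulated at level $j+1$.
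- Otherwise, if the tuple contains a sum node, expand the first one by fact 3. For $j\le L$, the required disjointness follows from $(X_1\cup\dots\cup X_j)$-determinism. Extract edge weights by fact 2.
- Otherwise, if all nodes are products, they split the scope in the same way, and fact 2 applies.
- Otherwise, all nodes are input nodes over one variable. Enumerate the assignments to its copies.

Each operation is charged to a tuple of at most $c$ nodes, edges or table entries. The total is $O(N^c)$. The common vtree is needed only to align two or more product nodes, so it is unnecessary for $c=1$. ∎

### A.2 A Universal List of Queries

Fix $c$. We define a finite set $\mathcal U_j(s)$ of level-$j$ queries on $s$-tuples. Let $\mathcal U_{L+1}(s)$ contain all queries at that level of width at most $c$.

For $j\le L$, take a pattern $\sigma$ of length $k\le c$ and a nonempty set $J\subseteq\mathcal U_{j+1}(k)$. Inductively, the semiring of each $Q\in J$ has no zero divisors, so its nonzero elements form a multiplicative monoid. Let $M$ be the product of these monoids. The semiring $\mathbb N[M]$ of finite multisets again has no zero divisors.

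Put $\tau_Q(0)=0$. For $v\ne0$, let $\tau_Q(v)$ be the singleton containing the element of $M$ with $v$ in coordinate $Q$ and $1$ elsewhere. This mapping is multiplicative. Let $\mathcal U_j(s)$ consist of all the queries
$$Q_{\sigma,J}(f)=\bigoplus_{u\models\sigma}\ \bigotimes_{Q\in J}\tau_Q\big(Q(f[u])\big).$$
Thus $Q_{\sigma,J}(f)$ is the multiset of those vectors $(Q(f[u]))_{Q\in J}$ that have no zero coordinate. The list in Theorem 2 is $\mathcal U_1(r)$.

Write $f\equiv_jg$ if the $s$-tuples $f,g$ have the same domains and agree on $\mathcal U_j(s)$. If level $L+1$ is empty, then $\equiv_{L+1}$ is equality. If it is nonempty, we use a common $\eta$ for the atoms of $f$ and $g$.

The *type* of a $k$-tuple of atoms records:

- their indices $a$;
- exactly which of their coordinates are equal, in each block of level $j$;
- their coordinates $e$ if $j=L+1$, or the $\equiv_{j+1}$-class of their tuple of slices if $j\le L$.

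Two sets of atoms are *similar* if they can be ordered to have the same type.

**Lemma 1 (Matching Small Restrictions).** Let level $j$ be nonempty and $f\equiv_jg$. For each $k\le c$, there is a bijection from the $k$-sets of atoms of $f$ to those of $g$ that pairs similar sets.

*Proof.* It suffices to show that $f$ and $g$ have equally many $k$-tuples of distinct atoms of each type.

Let $j\le L$ and fix $\sigma$. Consider the multiset of full vectors $(Q(f[u]))_{Q\in\mathcal U_{j+1}(k)}$ for $u\models\sigma$. Let $v$ be a vector with nonempty support $J$. The multiplicity of $v|_J$ in $Q_{\sigma,J}(f)$ counts the occurrences of $v$ and of vectors with larger support that extend $v|_J$. Downward induction on $|J|$ determines the multiplicity of every nonzero vector. The domain sizes then determine that of the zero vector.

Möbius inversion over the partitions in $\sigma$ turns imposed equalities into exact equalities. This gives the number of tuples of each type. The type also determines whether the atoms are distinct.

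Let $j=L+1$. For a query $Q$ with a pattern of length $k$, the number $\eta^{-k}Q(f)$ counts the tuples of atoms with the prescribed indices, coordinates and imposed equalities, with repetitions allowed. Möbius inversion gives the number of each type. A tuple with repetitions is specified by a partition of $[k]$ and a shorter tuple of distinct atoms. Subtracting these tuples, by induction on $k$, finishes the proof. ∎

### A.3 Circuits for Tagged Sums

A *diagram* is an ordered decision diagram that reads every coordinate of a tag $z\in Z$. Here $Z$ is a product of sets of bounded size.

**Lemma 2 (Tagged Sums).** Fix a nonempty level $j$ and a finite set of tables on common domains. Let $(A_z)_{z\in Z}$ be drawn from this set. Suppose that, for each $j$-prefix, a diagram of size at most $N$ maps $z$ to the slice of $A_z$ at that prefix. If $j=L+1$, allow also a sum of boundedly many $S$-valued diagrams.

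Then the $j$-sum of the $A_z$ has an instance in $\mathsf{Dec}$ of size $O(N)$, constructible in nearly linear time. The instance is in $\mathsf{Str}$ if the diagrams share an order.

*Proof.* Give each block one *base* variable ranging over its fixed domain. Give each block of level at least $j$ its own copy of the tag variables. Designate one block of level $j$ as the leader. The circuit for each input has three stages.

1. Branch on the base variables of levels $1,\dots,j$, in order of level. This fixes a prefix.
2. Follow the diagram for that prefix on the leader's tag. After each branch, multiply by indicators that force the other copies of that coordinate to agree.
3. Branch on the remaining base variables in order of level, and return the entry of the slice.

A branch is a sum of products, each consisting of an indicator and a continuation. The returned value is absorbed in the last input node. There are boundedly many prefixes, so the size is $O(N)$.

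A sum that branches on a variable of level $i$ has no variable of an earlier level in its scope, and its children disagree on that variable. It therefore satisfies every required determinism. When $j=L+1$, adding diagrams introduces sums whose scopes lie within $X_{L+1}$, and these are unconstrained. A common order gives a common right-linear vtree. ∎

**Lemma 3 (Splitting a Formula).** Let $\phi$ be a CNF of bounded clause width in which $v$ variables occur. One can construct Boolean diagrams $\beta_1,\dots,\beta_k$ on a tag set $Z_0$ with $\mathrm{poly}(v)$ coordinates, such that the numbers
$$n_J=\big|\{z:\beta_i(z)=1\text{ for all }i\in J\}\big|$$
are computable in polynomial time for $J\ne[k]$, and $n_{[k]}$ is the number $\#\phi$ of satisfying assignments. This can be done in either of two ways:

- (a) for any fixed $k\ge2$, with a common order, in time and size $2^{v/k}\,\mathrm{poly}(v)$;
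- (b) for $k=2$, with different orders, in polynomial time and size.

*Proof.* (a) Split the variables into $k$ nearly equal groups. A tag consists of an assignment, followed by residues $y_{C,1},\dots,y_{C,k}$ modulo $k+1$ for each clause $C$. Diagram $\beta_i$ remembers the assignment to group $i$. For each $C$, it checks that $y_{C,i}$ is $1$ if group $i$ satisfies $C$ and is $0$ otherwise. It also checks that $\sum_ly_{C,l}\ne0$.

All the diagrams accept exactly when the residues are correct and every clause is satisfied. If $\phi$ has $m$ clauses and $\emptyset\ne J\ne[k]$, then
$$n_J=2^v\big(k(k+1)^{k-|J|-1}\big)^m.$$
Also $n_\emptyset=|Z_0|$.

(b) Use one tag bit for each occurrence of a variable. The first diagram reads clause by clause and checks satisfaction. The second reads variable by variable and checks consistency. The accepted tags of a single diagram can be counted in polynomial time. ∎

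### A.4 Tractable Queries Are Constant Along Cubes

Assume the hypotheses of Theorem 2. Fix a nonempty level $j$, a table $K$, and an injection $\iota$ from $[s]$ to the $(j-1)$-prefixes of $K$. For an $s$-tuple $f$ at level $j$, let $\iota f$ be the table with slice $f_a$ at $\iota(a)$ and zero slices at the other $(j-1)$-prefixes.

Fix $s$-tuples $f,g$ on common domains. Let $\Omega$ be the finite set of formal symbols $[f_I]$ and $[g_I]$, one for each set of atoms of $f$ or $g$. For a nonzero vector $\mu\in\mathbb N^\Omega$, take the $j$-sum that contains $\mu([h])$ copies of $K+_j\iota h$ for each $[h]\in\Omega$. Let $\Phi(\mu)$ be the value of $F$ on this table.

Since $F(mA)=F(A)$, the function $\Phi$ is invariant under scaling. It therefore extends to nonzero vectors in $\mathbb Q_{\ge0}^\Omega$.

**Lemma 4 (Cubes).** Let $\nu$ be a $(c+1)$-cube and let $t$ be rational. If $\mu$ and $\mu+t\nu$ are nonnegative, and both are positive on the lower corners of $\nu$, then $\Phi(\mu)=\Phi(\mu+t\nu)$.

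The top of the cube may have weight zero. This will let us introduce new summands.

*Proof.* Put $k=c+1$. Suppose that the two values differ by at least a rational $\delta>0$. By symmetry and scaling, assume that $t>0$ and that $\mu$ has total mass 1. The cube has total mass zero. Say that it is a cube of $f$, given by $I$ and $I_0=\{o_1,\dots,o_k\}$.

Choose an integer $q$ such that $q\mu$ and $qt$ are integral, and both $q\mu$ and $q(\mu+t\nu)$ are at least $2^k$ on the lower corners. All these objects are constants. We use them to decide a formula $\phi$ promised to have $\#\phi\in\{0,1\}$.

*Encoding the formula.* Apply Lemma 3(a) in case (a) of the theorem, and Lemma 3(b) in case (b). Define
$$I(z)=I\setminus\{o_i:\beta_i(z)=0\},\qquad
\Delta_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\big[f_{(I\setminus I_0)\cup\{o_i:\,i\in J'\}}\big].$$
By Möbius inversion, $[f_{I(z)}]$ is the sum of $\Delta_J$ over all $J\subseteq\{i:\beta_i(z)=1\}$. Since $\Delta_{[k]}=\nu$, we get
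$$\sum_{z\in Z_0}[f_{I(z)}]=\omega+\#\phi\cdot\nu,\qquad\text{where }\ \omega=\sum_{J\ne[k]}n_J\Delta_J.\tag{1}$$
We can compute the integer vector $\omega$. It is supported on the lower corners, has total mass $|Z_0|$, and has entries at most $2^k|Z_0|$.

*Placing it on the segment.* Let $M=q|Z_0|$, and put $\mu_i=M\mu+i\nu$ for $0\le i\le Mt$. By the choice of $q$, each $\mu_i-\omega$ is a nonnegative integer vector of mass $(q-1)|Z_0|$.

Use the tag set $[q]\times Z_0$. Assign $[f_{I(z)}]$ to the tag $(1,z)$. Divide the remaining tags into lexicographic intervals with lengths given by $\mu_i-\omega$, and assign the corresponding symbols to them. Let $\Theta_i$ be the resulting $j$-sum of tables $K+_j\iota h$. For $i<Mt$, equation (1) gives
$$F(\Theta_i)=\Phi(\mu_{i+\#\phi}).\tag{2}$$

There are boundedly many intervals, so a diagram of bounded width identifies them. On the tags $(1,z)$, if $j\le L$, each slice at a $j$-prefix depends on at most one of the $\beta_l$. If $j=L+1$, each entry is a nonnegative constant plus a nonnegative linear combination of them.

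Lemma 2 therefore represents $\Theta_i$ in the relevant class, with size $O(\sum_l|\beta_l|)+\mathrm{poly}(v)$. Using intervals alone, it also gives an instance of polynomial size on which $F$ equals $\Phi(\mu_i)$.

*Finding a detectable step.* Put $H=\lceil\log_2(Mt)\rceil$, which is $\mathrm{poly}(v)$, and $\varepsilon=\delta2^{-H}/20$. Estimate values of $F$ to within $\varepsilon$, taking medians of repeated calls so that all estimates are correct with high probability.

Bisect the integer interval $[0,Mt]$, always keeping the half whose endpoints have the larger estimated gap in $\Phi(\mu_i)$. If the true gap is $x$ before a step, it is at least $x/2-4\varepsilon$ afterwards. We end with an index $i$ such that
$$|\Phi(\mu_{i+1})-\Phi(\mu_i)|\ge\delta2^{-H}-8\varepsilon=12\varepsilon.$$
By (2), the estimates of $F(\Theta_i)$ and $\Phi(\mu_i)$ differ by at most $2\varepsilon$ if $\#\phi=0$. They differ by at least $10\varepsilon$ if $\#\phi=1$. This decides $\phi$.

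In case (a), the running time is $2^{\gamma v/k}\,\mathrm{poly}(v)$ for every fixed clause width. By [7] we obtain $s_\infty\le\gamma/(c+1)$, a contradiction. In case (b), the running time is polynomial, and [8] gives $\mathsf{NP}\subseteq\mathsf{BPP}$, again a contradiction. ∎

### A.5 Completeness for Queries

**Lemma 5 (Replacement).** For every nonempty level $j$ and all $s$, $K$ and $\iota$ as above, $f\equiv_jg$ implies
$$F(K+_j\iota f)=F(K+_j\iota g).$$

*Proof.* We use downward induction on $j$, with the notation of A.4.

*Step 1: similar restrictions can be exchanged.* A *swap* is a vector $[f_I]-[g_{I'}]$, where $I$ and $I'$ are similar sets of at most $c$ atoms. We claim that adding a rational multiple of a swap preserves $\Phi$, as long as the argument remains nonnegative. After clearing denominators, it suffices to replace one summand.

Relabel the level-$j$ values within that summand so that corresponding atoms of $I$ and $I'$ have the same positions. If the sets are empty, or $j$ is the last nonempty level, the two summands are now equal.

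Otherwise, write the whole table as $K'+_j\iota f_I$. Let the atoms of $I$ be $(a_i,u_i)$, and let $f'$ be their tuple of slices. Form $K''$ from $K'$ by adjoining the level-$j$ values of $f$, with all new entries zero. Put $\iota'(i)=(\iota(a_i),u_i)$. This is an injection into the $j$-prefixes of $K''$, and
$$K'+_j\iota f_I=K''+_{j+1}\iota'f'.$$
The same identity holds for $g_{I'}$ and its tuple of slices $g'$. Similarity gives $f'\equiv_{j+1}g'$, so the induction hypothesis proves the claim.

*Step 2: $[f]-[g]$ is a linear combination of swaps and $(c+1)$-cubes.* Put $\partial_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}[f_J]$. Then $[f]=\sum_I\partial_I$. If $|I|>c$, fixing $c+1$ of its atoms expresses $\partial_I$ as a signed sum of $(c+1)$-cubes. The remaining terms have the form
$$\sum_{|I|\le c}\partial_I=\sum_{k=0}^c\lambda_k\sum_{|J|=k}[f_J],$$
where $\lambda_k$ depends only on $k$, $c$ and the number of atoms. By Lemma 1, $g$ has the same number of atoms, and its corresponding sum differs from this one by swaps.

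*Step 3: small restrictions generate all the others.* Let
$$\rho_0=\sum_{|I|\le c}[f_I]+\sum_{|I|\le c}[g_I].$$
Process the remaining symbols in increasing order of $|I|$. Each is the top of a $(c+1)$-cube whose lower corners already have positive weight. Add a positive rational multiple of that cube, small enough to keep these weights positive.

The result is a vector $\rho_1$ that is positive on all of $\Omega$. Applying Lemma 4 at each addition shows that $\Phi(\mu+\rho_0)=\Phi(\mu+\rho_1)$ for every $\mu\ge0$.

*Step 4: moving from $f$ to $g$.* Fix $m\ge1$. The segment from $m[f]+\rho_1$ to $m[g]+\rho_1$ is bounded below by the positive vector $\rho_1$. By Step 2, its direction is a finite combination of swaps and cubes.

Divide the segment into equal pieces, and traverse each piece by the correspondingly scaled swaps and cubes. If the pieces are short enough, every intermediate vector is positive. Step 1 and Lemma 4 show that $\Phi$ never changes. Together with Step 3, this gives
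$$\Phi(m[f]+\rho_0)=\Phi(m[g]+\rho_0).$$

*Step 5: removing the restrictions.* By Lemma 1 and Step 1, this equality can be rewritten as
$$\Phi\Big(m[f]+2\sum_{|I|\le c}[f_I]\Big)=\Phi\Big(m[g]+2\sum_{|I|\le c}[g_I]\Big).$$
We have $K+_j\iota f_I\le K+_j\iota f$, and similarly for $g$. Let $m\to\infty$. By stability, the two sides tend to $F(K+_j\iota f)$ and $F(K+_j\iota g)$. ∎

*Proof of Theorem 2.* Suppose that $A$ and $B$ have the same domain sizes and agree on $\mathcal U_1(r)$. After relabelling, $A\equiv_1B$. Apply Lemma 5 twice, with $j=1$ and $\iota$ the identity:
$$F(A)=F(A+_1A)=F(A+_1B)=F(B+_1B)=F(B).$$
Hence $F$ is a function of the domain sizes and the values of $\mathcal U_1(r)$. ∎

### A.6 Completeness for Operators

*Proof of Theorem 3.* (a) Put $k=c+1$. Suppose that the alternating sum is nonzero at an output point $x$, and write $I_0=\{o_1,\dots,o_k\}$. For $b\in\{0,1\}^k$, let $A_b=A_{I\setminus\{o_i:\,b_i=0\}}$. Expand
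$$T(A_b)(x)=\sum_{J\subseteq[k]}P_J\prod_{i\in J}b_i.$$
The coefficient $P_{[k]}$ is the alternating sum, so it is nonzero.

For a parameter $\ell$, let a tag consist of $3k\ell$ data bits. Each is preceded by a mark in $\{\text{none}\}\cup([k]\times\{\text{left},\text{right}\})$. Let $\beta_i$ test whether the bits marked $(i,\text{left})$ and those marked $(i,\text{right})$ spell the same word of length $\ell$. A diagram need only remember the current mark, the two lengths, and the unmatched suffix of the longer word.

As in Lemma 4, Lemma 2 represents the 1-sum of the tables $A_{\beta(z)}$ in $\mathsf{Str}$. The instance has size $2^\ell\,\mathrm{poly}(\ell)$ and $O(\ell)$ variables.

Consider any structured circuit for the output, and choose one output block. Some vtree node has at least $k\ell$ of that block's data bits inside it and at least $k\ell$ outside it. The output is a sum, over the circuit nodes with this scope, of the node's function times a function of the outside variables. Its rank across the cut is therefore at most the circuit size. Fixing or summing out variables cannot increase this rank.

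Fix the base variables to $x$, and sum out the tags of the other output blocks. By locality, the remaining function is $z\mapsto T(A_{\beta(z)})(x)$. For each $i$, mark $\ell$ inside bits $(i,\text{left})$ and $\ell$ outside bits $(i,\text{right})$. Mark the other bits "none" and fix them. The resulting matrix is
$$\sum_{J\subseteq[k]}P_J\bigotimes_{i=1}^kE_{i,J},$$
where $E_{i,J}$ is the $2^\ell\times2^\ell$ identity if $i\in J$, and the all-ones matrix otherwise.

On $(\mathbf 1^\perp)^{\otimes k}$ this matrix acts as the nonzero scalar $P_{[k]}$. Its rank is at least $(2^\ell-1)^k$. Letting $\ell$ grow excludes every size exponent below $k$.

(b) Suppose that $L=0$ and that $T$ has a size exponent below $c+1$. Fix the domains and an output point $x$, and restrict the coordinates of the entries to a grid $\frac1q\mathbb N$. By (a) with $\eta=1/q$, all finite differences of order $c+1$ of the function $A\mapsto T(A)(x)$ vanish. By Newton's formula, this function is a polynomial of degree at most $c$ on the grid. The polynomials for different $q$ agree on integer tables, so they are the same polynomial.

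Locality, applied with a zero table, shows that the coefficient of a monomial is unchanged when all domains are enlarged. By relabelling, the coefficient depends only on the inputs and coordinates that the monomial uses, and on the equalities among its arguments and $x$. There are finitely many such types. The sum of all monomials of one type is a fixed multiple of a sum with a prescribed exact equality pattern. Möbius inversion makes it a linear combination of sum-product expressions with at most $c$ factors.

Conversely, apply the level-$(L+1)$ recursion of A.1 to each expression, leaving the output variables unsummed at the input nodes. Absorb constants into weights. This gives circuits of size $O(N^c)$, all structured by the input vtree restricted to the output variables. One further sum node forms their linear combination. ∎

## B Case Studies

### B.1 Stable Queries

*Proof of Proposition 1.* Fix a nonempty level $j$, and put $A_m=mA+_jR_1+_j\dots+_jR_h$. It suffices to find $\alpha_j$, depending only on $F$ and $j$, such that $F(A_m)/m^{\alpha_j}\to F(A)$.

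To see this, let $n_j$ be the domain size of one chosen block of level $j$, and let $n_0=1$. Passing from $A$ to $A_m$ multiplies $n_j/n_{j-1}$ by $m+h$ and preserves the other such ratios. Hence $F/\prod_j(n_j/n_{j-1})^{\alpha_j}$ is stable.

(1) A value at level $j$ or later carries a tag that identifies its summand. Call the $m$ tags of $A$ *ordinary*. Within a subexpression $E$, link two variables of these levels if they occur in one input entry, and take the transitive closure. This partitions the tagged free variables into classes. We claim that, for some exponent $\alpha$ depending only on $E$ and $j$:

- $E(A_m)$ vanishes unless the tags are constant on each class.
- Otherwise, its value depends only on $m$, the untagged values, and each class's tag, with all ordinary tags treated alike. For each such choice it is either always zero or asymptotic to a positive multiple of $m^\alpha$.
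- Making one class's tag ordinary preserves a nonzero value's being nonzero.
- If all tags are ordinary, then $E(A_m)/m^\alpha\to E(A)$.

For an input entry the claim holds with $\alpha=0$, because $R_i\le A$. Products add exponents and merge classes. Powers multiply the exponent. Summing a variable that is untagged, or linked to another free variable, adds boundedly many nonnegative terms and preserves the exponent.

Finally, consider summing a variable that is alone in its class. This gives $m$ equal ordinary contributions and $h$ exceptional ones. If the ordinary contributions vanish, so do the exceptional ones. Otherwise the ordinary ones dominate. In both cases the claim holds with exponent $\alpha+1$.

(2) For $h=0$, the same induction gives the exact identity $F(mA)=m^{\alpha_j}F(A)$, with maximization preserving the exponent. The expression cannot decrease when entries or domains grow. Therefore $F(mA)\le F(A_m)\le F((m+h)A)$, and the limit follows.

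(3) Here $F(A_m)=mF(A)+\sum_iF(R_i)$, so we take $\alpha_j=1$. ∎

### B.2 An Unstable Query

*Proof of Proposition 2.* For a vtree node, list the values of all circuit nodes with that scope as a vector. Consider the lattice generated by these vectors over all assignments. At a leaf of the vtree, the generators can be listed. At an internal node, the vector is a bilinear function of the two children's vectors. Its lattice is therefore generated by the images of pairs of basis vectors.

By decomposability, each term of a node's value uses each parameter at most once. The vectors thus have a common denominator and numerators of polynomial bit length. Hermite normal form [19] maintains bases of polynomial size in polynomial time. Every output is an integer exactly when the output coordinate of every basis vector at the root is an integer.

For the second claim, index one table by the even subsets $J\subseteq[c+1]$ and another by the odd subsets, with entry $|J|/2$ in both. Only the first is integral. Both have $2^c$ entries, and
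$$\sum_{J\subseteq[c+1]}(-1)^{|J|}|J|^k=0\qquad\text{for }k\le c.$$
Their power sums therefore agree up to degree $c$. With one block, every layered query of width at most $c$ is a product of such power sums. ∎

### B.3 Causal Inference

*Proof of Theorem 4.* (1) Apply the formulae to unnormalized tables, since normalizing the input only rescales the output. Both are then local operators. For the backdoor formula, take $L=1$ with levels $\{X,Z\},\{Y\}$. For the frontdoor formula, take $L=2$ with levels $\{X\},\{Z\},\{Y\}$.

Let $X$ have values $0,1$, let $Y$ and $Z$ have one value each, and set both entries to 1. There are two atoms at level 1. At $x=0$, both operators give 2 on the full table and 1 when only the atom at $x=0$ is kept. They give 0 in the other two cases. The alternating sum is 1, so Theorem 3(a) with $c=1$ excludes every size exponent below 2.

(2) and (3) Take $\beta_1,\beta_2$ from Lemma 3 with $k=2$. Let $X$ and $Y$ be binary, let $Z$ range over $Z_0$, and define, up to normalization,
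$$p(0,y,z)=1+\beta_1(z),\qquad p(1,1,z)=1+\beta_2(z),\qquad p(1,0,z)=2-\beta_2(z).$$
The circuit branches on $X$, follows one diagram on $Z$, and ends with an input node over $Y$. It is $X$-deterministic and $(X\cup Z)$-deterministic, and its size is $O(|\beta_1|+|\beta_2|)$.

Before normalization, the backdoor value at $(x,y)=(1,1)$ is
$$\tfrac13\sum_z\big(5+2\beta_1(z)\big)\big(1+\beta_2(z)\big).$$
With $W=\sum_z(1+\beta_1(z))$, the frontdoor value at $(x,y)=(0,1)$ is
$$W+\frac{|Z_0|}{W}\sum_z\big(1+\beta_1(z)\big)\big(1+\beta_2(z)\big).$$
Each is an affine function of $\sum_z\beta_1(z)\beta_2(z)=\#\phi$, with nonzero slope and coefficients computable in polynomial time. Polynomially many bits of either value therefore determine $\#\phi$.

With Lemma 3(a), the circuit is structured and has size $2^{v/2}\,\mathrm{poly}(v)$, which proves (2). With Lemma 3(b), it has polynomial size, which proves (3). ∎
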